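# Linear Programming Queries from a Black Box: One Logarithm for Every Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to factors of $\log\log n$, how many black-box calls to a halfspace range reporting structure are needed to answer a linear programming query on $n$ halfspaces in a fixed dimension $d$. For queries with a bounding box, we give a randomized reduction that makes $O(\log^{\lceil d/2\rceil} n)$ calls, each of output size $O(\log n)$, and increases the space by a constant factor. Earlier general reductions either pay a logarithm for every dimension or assume that a call takes polynomial time.

We then show that $\Omega((\log n/\log\log n)^{\lceil d/2\rceil})$ calls of polylogarithmic output size are necessary. This lower bound is for arbitrary real input and for randomized algorithms that are *oblivious*, meaning that they learn about the halfspaces only at query time. In the same model, the exponent for yes/no membership calls is $\lceil d/2\rceil+1$, and a number of calls polynomial in $d$ and $\log n$ does not suffice when $d$ grows.

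## 1 Introduction

How much harder is it to optimize over a polytope than to test whether a point lies in it? We study this question for data structures.

Let $H$ be a set of $n$ closed halfspaces in $\mathbb R^d$. A point *violates* a halfspace that does not contain it. A *$j$-dimensional LP query* consists of a linear function $w$, a $j$-flat $F$, and an axis-parallel bounding box $B$. It asks for a point that minimizes $w$ over $F\cap B\cap\bigcap H$, or for a report that this set is empty. We want to answer such queries using a structure that only lists halfspaces violated by a given point. By duality, this is a halfspace range reporting structure.

Matoušek [Mat93] gave a general reduction by multidimensional parametric search. It simulates the code of the underlying structure and removes one dimension at a time, losing at least a factor $\log n$ for each. Seidel's incremental algorithm [Sei91] can be run with black-box calls alone, and makes $O(\log^d n)$ of them in expectation.

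Chan [Cha96] used Clarkson's recursive algorithm [Cla95] to obtain a black-box reduction with constant overhead. It requires the reporting time to grow like a power of $n$, and he remarked that it cannot give polylogarithmic query time. A later reduction to membership queries [CHJ22] has the same restriction. Ramos [Ram00] reached query time $\log^{O(\log d)}n$, using a particular geometric structure of size roughly $n^{\lfloor d/2\rfloor}$.

These results leave open the cost of a reduction that works for every structure. One logarithm per dimension could be necessary. The exponent could also be an absolute constant, since Clarkson's reweighting algorithm needs only $O(d\log n)$ iterations. We show that the exponent is $\lceil d/2\rceil$. Table 1 lists the results.

| resource | upper bound | lower bound |
|---|---|---|
| reporting calls of polylogarithmic output size | $O(\log^{D} n)$ | $\Omega((\log n/\log\log n)^{D})$ |
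| membership calls and reads | $O(\log^{D+1} n)$ | $\Omega(\log n\,(\log n/\log\log n)^{D})$ |
| rounds, for at most $K$ calls of output size at most $K$ | $O((\log n/\log K)^{D})$ | $\Omega((\log n/\log K)^{D})$ |

*Table 1: The cost of an LP query for oblivious randomized algorithms. Here $d$ is fixed, $D=\lceil d/2\rceil$, and $\log^{C}n\le K\le n^{1/C}$ for a constant $C=C(d)$.*

The algorithm is a prune-and-search method. Megiddo's method [Meg84] solves a subproblem on a hyperplane to learn which side contains the optimum. We solve subproblems only on flats of codimension two. Such a subproblem gives a halfspace bounded by some hyperplane through the flat, and we have no control over which one. This is too weak to locate the optimum in an arrangement. We prove that it is nevertheless enough to keep a polytope of constant complexity around the optimum.

The lower bound nests one search inside another at the price of two dimensions. It allows unlimited computation, arbitrary query points, and calls on arbitrary subsets of the input. It does not cover reductions that inspect the coordinates during preprocessing, such as that of Ramos. In dimension $O(\sqrt{\log n})$ it gives $2^{\Omega(\sqrt{\log n})}$ calls, which shows that the recursion of Clarkson and Chan is nearly optimal there.

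Two earlier lower bounds are related. Milatz [Mil18] proved a bound of $\Omega(\log^r n)$ for one algorithm, Random-Edge, on polytopes of corank $r$. Bei, Chen and Zhang [BCZ15] proved polynomial bounds for an oracle that returns only the index of a violated constraint. Our oracle also returns its coefficients.

Section 2 describes the model and proves the geometric lemma behind the algorithm. The upper bounds are in Section 3 and the lower bounds in Section 4. Section 5 discusses their scope.

## 2 Preliminaries on calls and cuts

Number the halfspaces $h_1,\dots,h_n$. We consider three operations.

- A *reporting call* $(v,S,k)$ takes a point $v$, a sequence $S$ of distinct indices, and an *output size* $k$. It returns the first $k$ halfspaces in $S$ that $v$ violates, or all of them if there are fewer. Both indices and coefficients are returned.
- A *membership call* $(v,S)$ only says whether $v$ violates a halfspace in $S$.
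- A *read* returns the coefficients of a specified $h_i$.

An *oblivious* algorithm knows $n$ and the LP query, and learns about $H$ only through these operations. A *round* is a batch of operations that are all specified before any of them is answered. Running times refer to the real RAM, and logarithms are to base 2. In Sections 2 and 3, constants depend on $d$. We make no general position assumption.

A subset $G$ of a set $X$ of halfspaces is an *$\varepsilon$-net* if every point of $\bigcap G$ violates at most $\varepsilon|X|$ members of $X$. For constant $\varepsilon$, a random sample of constant size is an $\varepsilon$-net with any desired constant probability [HW87]. A net of constant size can also be computed in $O(|X|)$ time [CM96].

The *value* of $A\subseteq H$ on a flat $F$ is the minimum of $w$ over $F\cap B\cap\bigcap A$, or $\infty$ if this set is empty. By Helly's theorem, some subset of at most $d+1$ halfspaces has the same value. We call such a subset a *basis*. It can be found in $O(|A|)$ time: split $A$ into $d+2$ nearly equal groups, use [Meg84] to find a group whose removal preserves the value, and repeat.

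**Lemma 2.1** *Let $H'\subseteq H''$ be prefixes of a random permutation of $H$, with $|H''|\le b|H'|$. With probability $1-O(1/n^2)$, the following holds for all $m$: every point that violates $m$ members of $H'$ violates $O(b(m+\log n))$ members of $H''$.*

**Proof:** Condition on the set $H''$. Only $O(n^d)$ of its subsets occur as the set violated by a point. By the Chernoff bound, a subset of size $s$ has fewer than $s/(2b)$ members in $H'$ with probability at most $e^{-s/(8b)}$. Take a union bound over the subsets with $s\ge Cb\log n$, for a large constant $C$. □

A *form* is an affine function. For a list $U$ of forms on a flat $F$, let $P(U)$ be the set of points of $F$ at which all of them are nonnegative. A *cut* for a pair of forms $(u,v)$ is a form $\alpha u+\beta v$ with $(\alpha,\beta)\ne(0,0)$.

The next lemma says that a polyhedron with many facets can be simplified even if an adversary chooses the cuts. Its proof applies Ramsey's theorem to divided differences, as in [EM13], and uses a discrete analogue of Thom's lemma on the signs of derivatives (see [BPR06]).

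**Lemma 2.2 (Simplification Lemma)** *There is a constant $m_0>2d$ with the following property. Given a list $U$ of $m_0$ forms on a flat $F\subseteq\mathbb R^d$, one can compute in constant time*

- *a constant number of pairs of forms, and*
- *a constant number of candidate lists $U'$, each having $m_0-1$ forms and satisfying $P(U')\subseteq P(U)$.*

*For every list $C$ that contains a cut for each of the pairs, some candidate satisfies $P(U\cup C)\subseteq P(U')$.*

**Proof:** Let $e=d+1$, and write forms as vectors of $e$ coefficients. For a form $f\neq0$, let $\hat f$ be $f$ divided by the absolute value of its first nonzero coefficient. Let $\hat 0=0$.

*Differences.* Write $U=(f_1,f_2,\dots)$. For increasing tuples of indices, define
$$\Delta(a)=f_a,\qquad \Delta(a_0,\dots,a_j)=\hat\Delta(a_1,\dots,a_j)-\hat\Delta(a_0,\dots,a_{j-1}).$$
Color each tuple by the position and sign of the first nonzero coefficient of its form, with an extra color for the zero form.

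Let $t$ be a large constant. If $m_0$ is large enough, Ramsey's theorem gives a subsequence of length $t+e$ in which, for each $j\le e$, all $(j+1)$-tuples have the same color. Renumber it as $f_1,\dots,f_{t+e}$. On this subsequence the leading coefficients cancel in each subtraction, so $\Delta=0$ on $(e+1)$-tuples.

For $a\le t$, put $g_{j,a}=\hat\Delta(a,a+1,\dots,a+j)$. Then $g_{0,a}$ is a positive multiple of $f_a$, we have $g_{e,a}=0$, and
$$g_{j,a+1}-g_{j,a}\ \text{ is a positive multiple of }\ g_{j+1,a}.\tag{1}$$
Fix a point $x$. Say that a sequence has *constant sign* if all its terms are $\ge0$ or all are $\le0$. By (1), if $g_{j+1,a}(x)$ has constant sign as $a$ ranges over an interval, then $g_{j,a}(x)$ is monotone on that interval. Downward induction on $j$ gives two facts.

(A) Let $\sigma\in\{+1,-1\}^e$. If the inequalities $\sigma_jg_{j,i}(x)\ge0$, for $0\le j<e$, hold at $i=a$ and at $i=b$, then they hold for all $i\in[a,b]$.

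(B) The range $[1,t]$ splits into at most $2^e$ intervals, on each of which every sequence $g_{j,\cdot}(x)$ has constant sign.

*Polyhedra for intervals.* Take $a<b$ and a sign vector $\sigma$ with $\sigma_0=+1$. The $2e$ inequalities in (A) at $a$ and $b$ define a polyhedron in $F$. Let $Q[a,b]$ be the closed convex hull of the union of these polyhedra over all such $\sigma$. It is a polyhedron defined by at most $c$ forms, where $c$ depends only on $d$. Pad each description to exactly $c$ forms.

Facts (A) and (B) imply the following.

(i) The forms $f_a,\dots,f_b$ are nonnegative on $Q[a,b]$.

(ii) If $[a',b']\subseteq[a,b]$, then $Q[a,b]\subseteq Q[a',b']$.

(iii) If $x\in P(U)$, then among any $2^e$ pairwise disjoint intervals there is one with $x\in Q[a,b]$.

Choose $t$ to be a large multiple of $c+1$, and divide $[1,t]$ into *blocks* of $c+1$ consecutive indices. Each block gives a candidate: replace its $c+1$ forms in $U$ by the $c$ forms of its polyhedron $Q$. By (i), $P(U')\subseteq P(U)$. As pairs, take all pairs of forms that occur in the descriptions of the polyhedra $Q[a,b]$.

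*Some candidate works.* Let $P=P(U\cup C)$, and suppose that no candidate works. Then for each block $s$ there is a point $x_s\in P$ outside the polyhedron of that block. The set of such points is relatively open in the convex set $P$. We may therefore choose $x_s$ so that a form in our descriptions vanishes at $x_s$ only if it vanishes on all of $P$.

For blocks $p<q$, let $Q_{pq}$ be the polyhedron of the interval from the start of $p$ to the end of $q$. If $p<s<q$, then $x_s\notin Q_{pq}$ by (ii). Color the triple $p<s<q$ by

- an index $i\le c$ such that the $i$th form of $Q_{pq}$ is negative at $x_s$,
- whether $x_p\in Q_{sq}$, and
- whether $x_q\in Q_{ps}$.

If $t$ is large enough, there is a monochromatic set of $2^{e+1}+1\ge9$ blocks. Apply (iii) to the point of its first block and to the point of its last block. This shows that both containments hold in the common color.

Number the blocks of this set $1,2,\dots$. The $i$th form of $Q_{pq}$ is now negative at $x_s$ for $p<s<q$. It is nonnegative at $x_s$ for $s<p$ and for $s>q$, and hence positive there by our choice of the points.

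Let $u$ and $v$ be the $i$th forms of $Q_{2,6}$ and $Q_{4,8}$. At $x_1,x_3,x_5,x_7$, the signs of $(u,v)$ are
$$(+,+),\quad(-,+),\quad(-,-),\quad(+,-).$$
Every cut for $(u,v)$ is negative at one of these four points. But all four lie in $P$, a contradiction. □

## 3 An algorithm for LP queries

The following theorem places no lower bound on the growth of the reporting time as a function of $n$.

**Theorem 3.1** *Fix $d$. Suppose that $n$ halfspaces in $\mathbb R^d$ can be preprocessed in time $T(n)$ into a structure of size $S(n)$ which, given a point and a number $k$, reports $k$ violated halfspaces (or all, if there are fewer) in time $Q(n,k)\ge k$. Assume that $T(n)/n$, $S(n)/n$ and $Q(n,k)$ are nondecreasing.*

*Then there is a randomized structure with $O(T(n))$ preprocessing time and $O(S(n))$ space that, with probability $1-O(1/n)$, answers every $j$-dimensional LP query in time*
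$$O\big(Q(n,C\log n)\,\log^{\lceil j/2\rceil}n\big)$$
*for a constant $C$. The query algorithm is oblivious and makes $O(\log^{\lceil j/2\rceil}n)$ calls.*

**Proof:** We use a hierarchy of samples as in [Cha96]. Permute $H$ randomly, and let $H_i$ consist of the first $\min\{2^i,n\}$ halfspaces, for $0\le i\le\ell=\lceil\log n\rceil$. Build a reporting structure for each $H_i$. The preprocessing time and space form geometric series. With probability $1-O(1/n)$, Lemma 2.1 holds for all consecutive samples, and we assume this from now on.

Let $g$ bound the number of vertices of a polytope defined by fewer than $m_0$ forms, and put $\varepsilon=1/(2g^2)$. We identify each halfspace with a form that defines it.

The algorithm maintains a list $U$ of forms, a set $A\subseteq H$, and the best feasible point found so far. Let $z$ be the value of $w$ at this point, with $z=\infty$ if there is none.

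**Algorithm** Solve($F$)

[Returns the answer to the LP query on $F$, together with a basis.]

1. if $F$ is a point, test it against $B$, make one call on $H$ with $k=1$, and return
2. $U\leftarrow$ the forms defining $B$; $\ A\leftarrow\emptyset$; $\ z\leftarrow\infty$
3. for $i=0,\dots,\ell$ do
4. &emsp; $X\leftarrow$ the members of $H_i$ violated by some vertex of $P(U)$
5. &emsp; while $|X|>\log n$ do
6. &emsp;&emsp; add a constant-size $\varepsilon$-net of $X$ to both $A$ and $U$
7. &emsp;&emsp; while $|U|\ge m_0$, simplify $U$
8. &emsp;&emsp; delete from $X$ the halfspaces that contain $P(U)$
9. add $X$ to $A$, and compute an optimum and a basis for $A$ on $F$
10. return this basis, along with this optimum if its value is below $z$, and otherwise the best point found (or "infeasible")

To *simplify* $U$, apply Lemma 2.2 to $m_0$ of its forms. We obtain a cut for each pair $(u,v)$ as follows.

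If $u$ and $v$ are linearly dependent on $F$, take the zero cut. Otherwise the set $F'=\{x\in F:u(x)=v(x)=0\}$ is empty or has codimension two in $F$. If it is empty, let $G=\emptyset$. If not, run Solve($F'$), add the returned basis $G$ to $A$, and update the best point and $z$.

In either case, the convex set
$$Z=\{x\in F\cap B\cap\textstyle\bigcap G:\ w(x)<z\}$$
is disjoint from $F'$. Its image under $(u,v)$ is thus a convex subset of the plane that misses the origin. So some cut is nonnegative on $Z$, and we can find one in constant time.

Once all cuts are known, we replace the $m_0$ forms by a candidate that satisfies the conclusion of Lemma 2.2.

*Proof of Correctness.* The algorithm preserves the invariant
$$\{x\in F\cap B\cap\textstyle\bigcap A:\ w(x)<z\}\ \subseteq\ P(U)\ \subseteq\ B.\tag{2}$$
Indeed, the set on the left only shrinks, and line 6 adds the same halfspaces to $A$ and to $U$. Every cut is nonnegative on the set on the left, so simplification preserves (2) by Lemma 2.2.

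The polytope $P(U)$ also only shrinks. A halfspace fails to contain it exactly when some vertex violates that halfspace. So at line 9, the set $X$ includes every member of $H$ that does not contain $P(U)$.

If the optimum in line 9 has value below $z$, then it lies in $P(U)$ by (2). It also satisfies $X$, so it is feasible for $H$ and hence optimal. Otherwise the value of $A$ is at least $z$, and the value of $H$ is at most $z$. In both cases $A$ and $H$ have the same value, and line 10 is correct.

*Analysis of Query Time.* After line 7, the polytope $P(U)$ has at most $g$ vertices, and each satisfies the net. Line 8 therefore leaves at most $g\varepsilon|X|\le|X|/2$ halfspaces.

At the end of iteration $i$, each vertex violates at most $\log n$ members of $H_i$. By Lemma 2.1, the next execution of line 4 takes $O(1)$ calls of output size $O(\log n)$. The loop in line 5 then runs $O(1)$ times, and each pass makes $O(1)$ recursive calls. The set $A$ has size $O(\log n)$ at the end.

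The time $\tau_j$ on a $j$-flat thus satisfies $\tau_0=O(Q(n,1))$ and
$$\tau_j=O(\log n)\cdot\big(Q(n,C\log n)+\tau_{j-2}\big),$$
with $\tau_{-1}=0$. The same recurrence, with $Q$ replaced by 1, counts the calls. □

A balanced binary tree of membership structures reports $k$ violated halfspaces using $O(k\log n)$ membership queries [Cha96, Observation 2.3]. This gives the following.

**Corollary 3.2** *Under the same monotonicity assumptions, a membership structure with query time $Q(n)$ yields an LP structure with query time $O(Q(n)\log^{\lceil d/2\rceil+2}n)$ with high probability. Space and preprocessing time grow by a factor $O(\log n)$.*

Two variants of Solve give the remaining upper bounds in Table 1. The first makes calls on arbitrary sequences $S$, so it is a bound in the oracle model only.

**Theorem 3.3** *For fixed $d$ and $D=\lceil d/2\rceil$, an oblivious algorithm can answer an LP query within either of the following bounds.*

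*(a) An expected $O(\log^Dn)$ reporting calls of output size 1, or an expected $O(\log^{D+1}n)$ membership calls and reads.*

*(b) With high probability, $O((\log n/\log K)^D)$ rounds and at most $K$ reporting calls in total, each of output size at most $K$. Here $\log^Cn\le K\le n$ for a constant $C$.*

**Proof:** (a) A call with $k=1$ on a fresh random ordering of $H$ returns a uniformly random violated halfspace. Replace lines 3–8 by the following loop. Draw a constant number of such halfspaces at each vertex of $P(U)$, add them to $A$ and $U$, and execute line 7. Stop, with $X=\emptyset$, when no vertex violates anything.

Suppose that $m$ halfspaces fail to contain $P(U)$ before a pass. With probability at least $1/2$, the sample at every vertex is an $\varepsilon$-net for the halfspaces violated by that vertex. Each new vertex then violates at most $g\varepsilon m$ halfspaces, so at most $g^2\varepsilon m=m/2$ fail to contain the new polytope.

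The expected number of passes is therefore $O(\log n)$, and the recurrence is as before. Finally, a call with $k=1$ can be simulated by a binary search with membership calls, followed by one read.

(b) Let consecutive samples have size ratio $b=\lceil K^\gamma\rceil$, where $\gamma>0$ is a small constant. Taking $C\ge1/\gamma$ ensures $b\ge\log n$. Run the loop in line 5 until $X$ is empty. By Lemma 2.1, line 4 produces $O(b^2)$ halfspaces, so each iteration of line 3 makes $O(\log b)$ simplifications.

The evolution of $U$ and $X$ depends on the cuts only through the candidates selected. Each selection has $O(1)$ options, and every option halves $X$ as before. So only $b^{O(1)}$ pairs can possibly arise during one iteration, and we can list them in advance. We make the recursive calls for all of them in parallel.

The number of rounds satisfies $r_j=O(\log_bn)(1+r_{j-2})$. The total number of calls is $b^{O(1)}$, which is at most $K$ when $\gamma$ is small enough. □

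## 4 A lower bound for oblivious algorithms

In this section $d$ need not be fixed. The bounds already hold for finding any feasible point.

**Theorem 4.1** *Let $D\ge1$, $L\ge2$, $K$ and $n\geq 2$ be integers with $K\ge L^D\log n$ and $n\ge K^{200LD}$. For every $d\ge2D-1$ there is a distribution on lists of $n$ distinct halfspaces in $\mathbb R^d$, whose intersection always has an interior point in $[0,1]^d$, with the following property. An oblivious randomized algorithm finds a point of the intersection with probability at most $1/3$ if either*

*(a) it makes at most $K$ operations, each of output size at most $K$, in fewer than $L^D$ rounds, or*

*(b) it makes only membership calls and reads, and at most $\frac1{16}L^D\log n$ of them.*

We first construct ranked constraints that are hard to satisfy if one sees only the violated constraints of least rank. We then enforce the ranks by giving constraints of small rank many more copies in the input.

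A *maze* in $\mathbb R^d$ is a finite family of nonconstant forms, called *constraints*, generated by a sequence of independent random choices from finite sets. Each constraint has a name, a rank in $\{1,\dots,J\}$, and a moment of creation, all fixed in advance. Its coefficients depend only on choices made before its creation.

Some of the choices are *keys*, and each key is uniform on $\{1,\dots,n\}$. A constraint is *late* for a key if it is created after some choice that follows that key.

A maze also has a tolerance $\eta\in(0,1)$. A constraint $c$ *blocks* a point $v$ if $c(v)<-\eta$. It is *exposed* at $v$ if $c(v)<\eta$ and no constraint of smaller rank blocks $v$. A maze of *error* $\epsilon$ must satisfy two conditions.

**(M1)** For every outcome, all constraints are nonnegative on some axis-parallel cube of positive size in $[0,1]^d$.

**(M2)** Fix a key, the choices before it, and a point $v\in\mathbb R^d$. For all but at most one value of the key, the following holds with probability at least $1-\epsilon$ over the subsequent choices: some constraint blocks $v$, and no constraint late for this key is exposed at $v$.

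**Lemma 4.2** *For every integer $W\ge4D$, there is a maze in $\mathbb R^{2D-1}$ with $L^D$ keys, at most $3LD$ ranks, at most $(3L)^DW$ constraints, and error $(D-1)/W$.*

**Proof:** We use induction on $D$.

For $D=1$, let $I_0=[0,1]$. The $t$th key selects $I_t$ from $n$ disjoint closed subintervals of $I_{t-1}$, each of positive length. We then create two constraints of rank $t$ expressing $x\in I_t$. If $\eta$ is small, a given point is within $\eta$ of at most one option for $I_t$. For every other option it is blocked at rank $t$, and no late constraint is exposed.

For the inductive step, take a maze in $\mathbb R^d$ with $J$ ranks, tolerance $\eta$ and error $\epsilon$. We build a maze on points $(x,y)\in\mathbb R^d\times\mathbb R^2$ from $L$ independent copies of it. The copies share their ranks. This is possible because each copy after the first is active only when $y$ is near a secret vertex of a polygon.

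*Construction.* First create the *box constraints* $x\in[-1,2]^d$. Let $P_1\subseteq[0,1]^2$ be a convex $W$-gon, and call all its vertices *new*. Create the forms defining its edges; these are the *walls of epoch 1*. Let $X_1=[0,1]^d$, let $z_0=0$, and let $\kappa_{1,r}=1$ for all $r$.

Epoch $i=1,\dots,L$ consists of five steps.

1. Generate a copy of the given maze, scaled and translated so that its unit cube becomes $X_i$. Whenever the copy creates a constraint $c$ of rank $r$, create the *lifted constraint*
$$c(x)+\kappa_{i,r}\,z_{i-1}(y).$$
Afterwards, let $X_{i+1}\subseteq X_i$ be the cube given by (M1) for this copy.

2. Choose one of the $W$ new vertices of $P_i$ at random, and call it $p_i$. This choice is not a key. Let $z_i$ be a form that vanishes at $p_i$ and is positive on the rest of $P_i$.

3. Let $\rho_i$ be one fifth of the least distance between two vertices of $P_i$. Put
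$$\Gamma_i=\{y\in P_i:|y-p_i|\ge\rho_i\},\qquad \zeta_i=\min\{z_i(y):y\in\Gamma_1\cup\dots\cup\Gamma_i\}.$$
Let $\lambda_{i+1}$ bound $|c(x)|$ for $x\in[-2,3]^d$, over all constraints and all outcomes of a copy placed in $X_{i+1}$. Set
$$\kappa_{i+1,r}=\frac{2(\lambda_{i+1}+1)}{\zeta_i}\left(\frac{2(\lambda_{i+1}+1)}{\eta}\right)^{r-1},\qquad \delta_i=\min\left\{\frac{\zeta_i}4,\frac{\eta}{4\kappa_{i+1,J}}\right\}.$$

4. Create the *pointer* $\delta_i-z_i(y)$.

5. Let $O_i$ be the open set of points $y$ with $|y-p_j|<\rho_j$ and $z_j(y)<\delta_j$ for all $j\le i$. If $i<L$, cut off the corner $p_i$ with $W-1$ new edges, obtaining a convex polygon $P_{i+1}$ with $W$ new vertices. Do this so close to $p_i$ that all points of $P_i$ on or beyond the new edge lines lie in $O_i$. Create the forms of these edges, the *walls of epoch $i+1$*.

By induction $p_i\in O_i$, so step 5 is possible. For $j\le i$, the compact set $\Gamma_j$ lies in $P_i$ and avoids $O_i$. Hence $\zeta_i>0$, and every wall of an epoch after $j$ is strictly positive on $\Gamma_j$.

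We assign the ranks as follows.

| constraint | rank |
|---|---|
| box constraint | $1$ |
| wall of epoch $i$ | $1+i$ |
| lift of a constraint of rank $r$, in any epoch | $1+L+r$ |
| pointer of epoch $i$ | $1+L+J+i$ |

The number of keys is multiplied by $L$, whereas the number of ranks grows only by $2L+1$. A count of $N$ constraints becomes at most $L(N+W+1)+2d$. These recurrences give the stated bounds.

*Verification of (M1).* Every $z_i$ is nonnegative on $P_L$. So all constraints hold on $X_{L+1}\times(P_L\cap O_L)$, and this set has nonempty interior.

*Verification of (M2).* We take the new tolerance $\eta'\le\eta/2$ sufficiently small. There are only finitely many outcomes, so one value serves for all of them. Fix a key in epoch $i$, the choices before it, and a point $(x,y)$. The polygon $P_i$ is now determined, but $p_i$ is not.

Suppose first that a box constraint or a wall of an epoch at most $i$ blocks the point. Then every exposed constraint has rank at most $1+i$, and none of these is late.

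Otherwise $x\in[-2,3]^d$, and the distance from $y$ to $P_i$ is at most a quantity that tends to 0 with $\eta'$. With probability at least $1-1/W$ we have $|y-p_i|\ge2\rho_i$, so that $y$ is this close to $\Gamma_i$. For small $\eta'$, it follows that:

- Every wall of a later epoch has value at least $\eta'$, and is not exposed.
- For $j\ge i$ we have $z_j(y)\ge\zeta_j/2$. Every lifted constraint of a later epoch thus has value at least 1, and is not exposed.
- Pointer $i$ blocks the point, so no later pointer is exposed.

It remains to consider pointer $i$ and the late lifted constraints of epoch $i$. Apply (M2) to the $i$th copy and the point $x$. Apart from one exceptional key value, with probability at least $1-\epsilon$ the copy blocks $x$ and exposes no late constraint there. Assume that this happens.

Write $z=z_{i-1}(y)$ and $\kappa_r=\kappa_{i,r}$. The form $z_{i-1}$ is nonnegative on $P_i$, so $\kappa_rz\ge-\eta/2$ for all $r$ when $\eta'$ is small.

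Suppose that the lift of a constraint $c$ of rank $r$ is exposed. Then $c(x)<\eta'-\kappa_rz\le\eta$. Moreover, $\kappa_{r'}z\le\eta/2$ for all $r'<r$. This is clear if $z\le0$. If $z>0$, it follows from $\kappa_rz<\lambda_i+1$ and the growth of the $\kappa_r$. No lift of smaller rank blocks the point, so every constraint $c'$ of rank $r'<r$ in the copy satisfies
$$c'(x)\ge-\eta'-\eta/2\ge-\eta .$$
Thus $c$ is exposed at $x$ in the copy, and so it is not late.

Finally, suppose that pointer $i$ is exposed. If $i>1$, then pointer $i-1$ does not block the point, so $\kappa_rz\le\kappa_r(\delta_{i-1}+\eta')\le\eta/2$ for all $r$. The same bound holds for $i=1$, where $z=0$. No lifted constraint blocks the point either. Hence every constraint of the copy is at least $-\eta$ at $x$, contrary to our assumption.

The new error is at most $\epsilon+1/W$. □

We now turn a maze into an input for Theorem 4.1. We may assume $d=2D-1$, since further coordinates can be left unused. Apply Lemma 4.2 with $W=100DK$. Let $N$ be the number of constraints, and put $R=100NK^2$. The hypotheses of the theorem give
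$$N\le100K^5\le n^{1/8},\qquad R\le K^{21},\qquad R^{J+1}\le\sqrt n .$$
Add a *default* constraint of rank 0, namely the first coordinate plus 3.

Each index $i\le n$ independently receives a random name. It receives a given constraint of rank $r\ge1$ with probability $n^{-1/2}R^{-r}$, and the default with the remaining probability. If its name is $c$, then
$$h_i=\{v:c(v)+\theta_i\ge0\}.$$
Here the $\theta_i\in[0,\eta]$ are fixed generic numbers, which make the halfspaces distinct. Each name is expected to occur at least $R$ times, so all names occur except with probability at most $Ne^{-R}$.

For the analysis, regard a membership call as a reporting call with $k=1$ of whose answer the algorithm sees one bit. An index is *revealed* when it is first returned or read. The *rank* of a call at $v$ is the least rank of a constraint that blocks $v$, or $\infty$ if there is none. A read has rank 0.

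**Lemma 4.3** *Suppose that an algorithm reveals at most $K^2$ indices. With probability at least $0.99$, no index is revealed by an operation whose rank is smaller than the rank of that index's name.*

**Proof:** Fix the maze, the coins of the algorithm, and the names of all indices except $i$. Consider the run in which calls are answered as if $h_i$ were never violated. Stop this run when $i$ is read, or when no name for $i$ is consistent with the answers.

An operation *inspects* $i$ if it reads $i$, or if it is a call that reaches $i$ in its sequence before finding $k$ violated halfspaces. Whatever name $i$ has, the true run agrees with this run until $i$ is revealed.

Let $\rho$ be the least rank of an operation that inspects $i$ in this run. The bad event for $i$ requires that $\rho$ be finite and that the name of $i$ have rank above $\rho$. On the other hand, some name of rank $\rho$ is certain to make $i$ revealed: the blocking constraint for a call, or the default for a read.

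All names of rank above $\rho$ together have at most $N/R$ times the probability of that one name. Hence
$$\Pr[\text{bad event for }i]\le(N/R)\Pr[i\text{ is revealed}].$$
Summing over $i$ gives at most $NK^2/R=0.01$. □

When the conclusion of Lemma 4.3 holds, every newly revealed name is either the default or a constraint exposed at the point of the call.

**Proof of Theorem 4.1:** Treat the output point as one last call, on the empty sequence. We divide the run into *phases*.

In case (a), each round is a phase and the output is another. There are at most $L^D$ phases.

In case (b), we may assume that no index is read twice. End a phase after $\lfloor\frac12\log n\rfloor$ operations, or as soon as a read returns a name other than the default.

To count these phases, let $m=\lceil L^D/2\rceil$, and fix the maze and the coins. The run up to its $m$th nondefault read is described by at most $\frac m8\log n$ bits and $m$ names. Each description specifies $m$ distinct indices, and these are all nondefault with probability at most $n^{-m/2}$. So $m$ nondefault reads occur with probability at most
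$$n^{m/8}N^mn^{-m/2}\le n^{-1/4}.$$
Otherwise the number of phases is at most $m+\frac3{16}L^D\le L^D$.

In both cases, the state at the start of a phase determines a set of at most $\sqrt n$ points that contains every point used in that phase. In case (b), these are the points at the nodes of a binary decision tree.

We now compare the true run with one that receives the keys one at a time, as is usual in lower bounds for parallel optimization [Nem94]. In this *truncated run*, during phase $p$, every index whose name is late for the $p$th key is treated as never violated. A read of such an index returns the default. The truncated run stops after $L^D$ phases or $K+1$ operations.

Fix the names and the coins. In the truncated run, the state at the start of phase $p$ depends only on choices made before the $p$th key. That key is therefore exceptional in (M2) for some possible point of the phase with probability at most $\sqrt n/n$.

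The points actually used in phase $p$ depend only on choices up to and including the $p$th key. If the key is not exceptional, each of them fails the conclusion of (M2) with probability at most $D/W$. Consequently, except with probability
$$L^D/\sqrt n+(K+1)D/W\le0.03,$$
every point of the truncated run is blocked and exposes no constraint that is late for the key of its phase.

Suppose that this event holds for the truncated run, and that the event of Lemma 4.3 holds for the true run. The first difference between the runs would require the true run to reveal a late name. That name would be exposed at a point common to both runs, which is impossible.

So the runs agree throughout, provided that the true run has at most $L^D$ phases. Its output is then blocked by some constraint, and is infeasible if all names occur. The exceptional probabilities sum to less than $1/3$. □

**Corollary 4.4** *For fixed $d$, the lower bounds in Table 1 hold for every oblivious algorithm that succeeds with probability at least $1/2$.*

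**Proof:** Take $D=\lceil d/2\rceil$ and $L=\lfloor\log n/(200D\log K)\rfloor$. For the first two rows, let $K$ be a sufficiently large power of $\log n$. An algorithm with fewer than $L^D$ calls also has fewer than $L^D$ rounds. □

**Corollary 4.5** *In some dimension $d\le\sqrt{\log n}$, every oblivious algorithm that succeeds with probability at least $1/2$ needs $2^{\Omega(\sqrt{\log n})}$ operations, even if each call may return $2^{\sqrt{\log n}}$ halfspaces.*

**Proof:** Take $L=2$, $K=\lceil2^{\sqrt{\log n}}\rceil$ and $D=\lfloor\sqrt{\log n}/500\rfloor$, with $n$ large. □

*Remarks:*

1. By Markov's inequality, the lower bounds on the number of operations also apply to the expected cost of algorithms that never err.

2. With sampling ratio $b$, the recursion in [Cha96] makes $(d+1)^{O(1+\log_bn)}$ calls of output size $O(bd\log n)$. For $d\le\sqrt{\log n}$, a suitable $b$ makes both quantities $2^{O(\sqrt{\log n\log\log n})}$. Corollary 4.5 matches this up to a factor $O(\sqrt{\log\log n})$ in the exponent.

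## 5 Discussion

A call on a random ordering produces a uniformly random violated constraint. Corollary 4.5 therefore applies to every constraint generation method that is driven by such samples, however it chooses its trial points. None of them runs in a number of steps polynomial in $d$ and $\log n$. Clarkson's reweighting algorithm [Cla95] avoids the bound because it samples with weights that depend on many earlier trial points at once. It follows that this weighted sampling cannot be simulated efficiently by oblivious calls.

Two restrictions on the lower bound should be kept in mind. First, the construction uses coefficients of enormously different magnitudes. Some such feature is needed: for fixed $d$ and polynomially bounded integer data, the ellipsoid method solves the problem with $O(\log n)$ calls. Second, the algorithm must be oblivious. We do not know whether near-linear preprocessing that examines the coordinates can lower the exponent for every reporting structure.

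The upper bound has limitations too. Its constants come from Ramsey's theorem and are very large, and Lemma 2.2 uses linearity, so it does not extend directly to abstract LP-type problems. Our bounds on the number of rounds are tight up to constant factors. For the number of calls, a gap of $(\log\log n)^{\lceil d/2\rceil}$ remains.
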